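# Bounded regression by thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luss and Rosset proved that range-penalized isotonic regression is solved by thresholding the non-penalized fit from above and below. We determine all convex constraints and penalties for which this holds. For squared error loss they are, up to a function of the mean, the convex functions that are linear on the cones of one explicit subdivision. For $n$ observations, the real-valued ones form a cone of dimension $3^n-2^{n+1}+1$, whereas the submodular penalties covered by earlier results have dimension $2^n-2$. We also characterize the larger class for which the range-constrained problem is solved by thresholding. Among models with a free intercept, no choice of thresholds works outside this class. Finally, we show that the additional shape constraints are special to squared error. For logistic, Poisson and every other non-Gaussian natural exponential family with parameter space $\mathbb R$, isotonic cones are the only closed convex cones containing the constants for which thresholding is optimal.

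**MSC subject classifications:** Primary 62G08; secondary 62J07, 90C25.

**Keywords and phrases:** Isotonic regression, range regularization, regularization path, proximal map, submodular function.

## 1. Introduction

A regularized model is cheap to tune when all its fits can be read off the non-regularized one. Suppose we observe $y\in\mathbb R^n$, $n\ge3$, with weights $w_i>0$. Write $\langle x,x'\rangle=\sum_iw_ix_ix_i'$ and $w(A)=\sum_{i\in A}w_i$. Let $\bar\theta$ be the weighted mean of $\theta$, and let $R(\theta)=\max_i\theta_i-\min_i\theta_i$ be its range.

A *model* is a closed proper convex function $f:\mathbb R^n\to(-\infty,\infty]$. This covers penalties, and it covers a constraint $\theta\in C$ through the function $\iota_C$ that is $0$ on $C$ and $\infty$ elsewhere. The penalized and constrained forms of range regularization are

$$\min_\theta\ \tfrac12\|y-\theta\|^2+f(\theta)+\lambda R(\theta),\tag{1}$$

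$$\min_\theta\ \tfrac12\|y-\theta\|^2+f(\theta)\quad\text{subject to}\quad R(\theta)\le s.\tag{2}$$

A solution is always required to have finite objective value. We denote the solution of (1) at $\lambda=0$ by $\hat z$.

A *thresholded version* of $z$ is a vector with entries $\max(a,\min(z_i,b))$, where $a\le b$. For $0\le\lambda<\sum_iw_i(z_i-\bar z)_+$, let $T_\lambda z$ be the thresholded version with

$$\sum_iw_i(a-z_i)_+=\lambda=\sum_iw_i(z_i-b)_+ .$$

For larger $\lambda$, put $T_\lambda z=\bar z\mathbf 1$. These are exactly the thresholded versions that preserve the mean. Let $S_sz$ be the one with range $\min(s,R(z))$.

Isotonic regression takes $f=\iota_C$ with $C=\{\theta:\theta_i\le\theta_j\text{ whenever }i\preceq j\}$. For this model, Theorem 1 of Luss and Rosset [9] states that $T_\lambda\hat z$ solves (1); they use unit weights, and their $\lambda$ is twice ours. Chen et al. [5] showed independently that $S_s\hat z$ solves (2). Earlier, Fang and Meinshausen [6] had treated total orders, and Hu [7] fixed bounds.

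Our main result, Theorem 3 in Section 2, describes every model for which either formula holds. Upper sets, the building blocks of isotonic regression, are replaced by *pairs* of sets: the observations held at the upper threshold and those held at the lower one.

In Section 3 we express the description through explicit inequalities and as a Lasso problem, and we compute the dimension of the class. We then give the corresponding characterization for exponential families, which includes a converse to Theorem 5 of [9]. Section 4 gives examples. One is isotonic regression in which some observations are also required to be above or below average.

The closest general work is that of Yu [12] on proximal maps of sums. In our notation, his Theorem 1 says that $T_\lambda\hat z$ solves (1) if $\partial f(z)\subset\partial f(T_\lambda z)$ for all $z$. His result on permutation-invariant penalties gives the formula whenever $f$ is the Lovász extension [8] of a submodular function, such as a graph total variation. This is the widest explicit class we know of in the literature. Adly et al. [1] study Yu's condition further for general pairs of functions. We show that the condition is necessary when the whole path is considered, and we find all its solutions, most of which are not Lovász extensions. For the constrained problem (2), the class we obtain is larger than Yu's condition allows.

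## 2. Regularization path for bounded convex models

In this section we characterize the models whose path is obtained by thresholding. Subgradients are taken with respect to $\langle\cdot,\cdot\rangle$. Besides elementary convex analysis, we use three facts from Rockafellar [10] about closed proper convex functions $p$ and $q$.

- **(F1)** If $\partial p(x)\subset\partial q(x)$ for all $x$, then $p=q+\text{constant}$ (Theorem 24.9).
- **(F2)** If the relative interiors of their domains meet, then $\partial(p+q)=\partial p+\partial q$ (Theorem 23.8).
- **(F3)** If $p(0)<\infty$, then $p(tx)\to p(x)$ as $t\uparrow1$, for every $x$ (Corollary 7.5.1).

### 2.1. Derivation of the models solved by thresholding

A *pattern* is a pair $\sigma=(A,B)$ of disjoint nonempty subsets of $\{1,\dots,n\}$. Patterns are ordered by inclusion in both components. The pattern of a nonconstant vector is the pair (argmax, argmin). Put

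$$v_\sigma=\frac{\mathbf 1_A}{w(A)}-\frac{\mathbf 1_B}{w(B)},\qquad \kappa_\sigma=\Big(\frac1{w(A)}+\frac1{w(B)}\Big)^{-1},\qquad u_\sigma=\kappa_\sigma v_\sigma .$$

These vectors lie in $H=\{\theta:\bar\theta=0\}$. We have $R(u_\sigma)=1$, and $\langle v_\sigma,u_\tau\rangle=1$ for $\sigma\le\tau$. We also use a symbol $\emptyset$, placed below every pattern, with $u_\emptyset=0$.

Since $R=\max_\sigma\langle v_\sigma,\cdot\rangle$, the set $\partial R(x)$ is the convex hull of the $v_\tau$ with $\tau$ at most the pattern of $x$. For constant $x$ it is the convex hull of all the $v_\tau$.

The first lemma is an instance of the nonlinear spectral decompositions of Burger et al. [4]. We prove it directly.

**Lemma 1.** *Every $\theta\in H$ has exactly one representation*

$$\theta=\sum_{k=1}^m(r_k-r_{k+1})u_{\sigma_k},\qquad \sigma_1<\dots<\sigma_m,\quad r_1>\dots>r_m>r_{m+1}=0,\tag{3}$$

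*by patterns $\sigma_k$, which we call its layers. If $\theta\ne0$, its pattern is $\sigma_1$ and its range is $r_1$. Put $\sigma(\theta,r)=\sigma_k$ for $r_{k+1}<r\le r_k$, and $\sigma(\theta,r)=\emptyset$ for $r>r_1$. Then, for $0\le s\le r_1$,*

$$S_s\theta=\int_0^su_{\sigma(\theta,r)}\,dr=T_\lambda\theta,\qquad\text{where }\lambda=\int_s^{r_1}\kappa_{\sigma(\theta,r)}\,dr.\tag{4}$$

*Moreover, $\theta-T_\lambda\theta\in\lambda\,\partial R(T_\lambda\theta)$ for all $\lambda\ge0$.*

*Proof.* Let $\theta$ have pattern $\sigma=(A,B)$. Subtracting $tu_\sigma$ lowers the entries in $A$ and raises those in $B$, by weighted mass $t\kappa_\sigma$ on each side. For small $t$ the result is $T_{t\kappa_\sigma}\theta$, with range $R(\theta)-t$. This continues until the pattern strictly grows or the vector becomes $0$. Successive thresholdings compose and their masses add, which gives (3) and (4).

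Conversely, in any sum (3), every term is maximal on $A_1$ and minimal on $B_1$, where $\sigma_1=(A_1,B_1)$. The first term is extremal nowhere else. So the sum has pattern $\sigma_1$ and range $r_1$. Applying this to $\theta-tu_{\sigma_1}$ for $0\le t\le r_1-r_2$, and repeating, shows that the sum is the one constructed above.

By (4), $\theta-T_\lambda\theta$ is $\lambda$ times a convex combination of the $v_{\sigma(\theta,r)}$ with $s<r\le r_1$. All of these lie in $\partial R(T_\lambda\theta)$. For values of $\lambda$ beyond those in (4), use also $0\in\partial R(0)$. □

Both $T_\lambda$ and $S_s$ commute with adding constants. By the last assertion of the lemma, $T_\lambda$ is the proximal map of $\lambda R$, and hence $S_s$ is the projection onto $\{R\le s\}$. In particular both maps are continuous.

A maximal chain of patterns has $n-1$ members. By uniqueness in (3), their vectors form a basis of $H$. We call the cone they generate a *cell*. The finitely many cells cover $H$, and on each of them $r_1\ge\dots\ge r_{n-1}\ge0$ are linear coordinates.

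We state the second lemma for general losses, for later use. Let $\psi\in C^2(\mathbb R)$ with $\psi''>0$, and consider

$$\min_\theta\ \sum_iw_i\{\psi(\theta_i)-y_i\theta_i\}+f(\theta)+\lambda R(\theta).\tag{5}$$

Define the thresholded version $T^\psi_\lambda z$ by $\psi'(T^\psi_\lambda z)=T_\lambda\psi'(z)$, with $\psi'$ applied entrywise. These are the thresholds in Theorem 5 of [9]. We say that *the thresholding formula holds for* $(f,\psi)$ if, for all $y\in\mathbb R^n$ and $\lambda\ge0$, the vector $T^\psi_\lambda z$ solves (5) whenever $z$ solves it at $\lambda=0$. The choice $\psi(t)=t^2/2$ gives problem (1).

**Lemma 2.** *The thresholding formula holds for $(f,\psi)$ if and only if $\partial f(z)\subset\partial f(T^\psi_\lambda z)$ for all $z$ and all $\lambda\ge0$.*

*Proof.* A vector $z$ solves (5) at $\lambda=0$ exactly when $y=\psi'(z)+g$ with $g\in\partial f(z)$. Up to a constant, the objective is then $\Delta_\psi+\Delta_f+\lambda R$, where

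$$\Delta_\psi(\theta)=\sum_iw_i\{\psi(\theta_i)-\psi(z_i)-\psi'(z_i)(\theta_i-z_i)\},\qquad \Delta_f(\theta)=f(\theta)-f(z)-\langle g,\theta-z\rangle .$$

Here $\Delta_f\ge0$, and $\Delta_f(x)=0$ if and only if $g\in\partial f(x)$.

Let $x_\lambda=T^\psi_\lambda z$. Since $\partial R$ depends only on the pattern, Lemma 1 gives $\psi'(z)-\psi'(x_\lambda)\in\lambda\partial R(x_\lambda)$. Thus $x_\lambda$ minimizes $\Delta_\psi+\lambda R$. If $\Delta_f(x_\lambda)=0$, it therefore solves (5). This direction is Yu's argument.

Conversely, suppose that $x_\lambda$ solves (5) for every $\lambda$. Compare $x_\lambda$ with $x_\mu$ in the objective $\Delta_\psi+\Delta_f+\lambda R$, and compare $x_\mu$ with $x_\lambda$ in the objective $\Delta_\psi+\mu R$. Adding the two inequalities gives

$$\Delta_f(x_\lambda)-\Delta_f(x_\mu)\le(\lambda-\mu)\{R(x_\mu)-R(x_\lambda)\}.$$

Summing over a grid of $N$ equal steps in $[0,\lambda]$ gives $\Delta_f(x_\lambda)\le\lambda R(z)/N$. Hence $\Delta_f(x_\lambda)=0$. □

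We now define the two classes of models. Let $h$ be closed and convex on $H$, with $h(0)=0$, and put $G_\sigma(r)=h(ru_\sigma)$. We call $h$ *layered* if, in the notation of (3),

$$h(\theta)=\sum_{k=1}^m\{G_{\sigma_k}(r_k)-G_{\sigma_k}(r_{k+1})\}\qquad\text{for all }\theta\in H.\tag{6}$$

A difference is read as $+\infty$ when its first term is $+\infty$. Equivalently,

$$h(\theta)=\int_0^\infty G'_{\sigma(\theta,r)}(r)\,dr,$$

where $G_\emptyset=0$, and $G'_\sigma=+\infty$ wherever $G_\sigma=+\infty$.

Next, let $F$ assign a value in $(-\infty,\infty]$ to each pattern. Write the representation (3) of $\theta-\bar\theta\mathbf 1$ as $\sum_k\beta_kv_{\sigma_k}$, with $\beta_k>0$, and define

$$\widehat F(\theta)=\sum_k\beta_kF(\sigma_k).$$

The epigraph of $\widehat F$ is a finite union of polyhedral cones, so $\widehat F$ is closed and polyhedral whenever it is convex. On $H$, the convex functions $\widehat F$ are exactly the positively homogeneous layered functions. Section 3.1 gives explicit tests for convexity.

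Finally, $f$ has a *free intercept* if $f(0)<\infty$ and $f(\theta+c\mathbf 1)=f(\theta)$ for all $\theta$ and $c$.

**Theorem 3.** *Let $f$ be a closed proper convex function on $\mathbb R^n$.*

1. *The vector $S_s\hat z$ solves (2) for all $y$ and all $s\ge0$ if and only if*
$$f(\theta)=\varphi(\bar\theta)+h(\theta-\bar\theta\mathbf 1),$$
*where $\varphi$ is closed, proper and convex on $\mathbb R$, and $h$ is layered.*
2. *The vector $T_\lambda\hat z$ solves (1) for all $y$ and all $\lambda\ge0$ if and only if*
$$f(\theta)=\varphi(\bar\theta)+\widehat F(\theta),$$
*where $\varphi$ is as above and $\widehat F$ is convex.*
3. *Suppose that $f$ has a free intercept. Then the conditions in part 1 hold if and only if, for all $y$ and $\lambda$, the solution of (1) is some thresholded version of $\hat z$. The thresholds may depend on $f$, $y$ and $\lambda$ in any way.*

*Proof.* We use repeatedly that a solution $x$ of (1) solves (2) with $s=R(x)$. We also use that, for $s<R(\hat z)$, a solution of (2) has range exactly $s$.

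**Step 1: separating the mean.** Suppose that $S_0\hat z$ solves (2) at $s=0$ for every $y$. That solution depends only on $\bar y$, so the mean of $\hat z$ depends only on $\bar y$.

The conjugate $p^*$ of $p=f+\frac12\|\cdot\|^2$ is finite and differentiable, with $\nabla p^*(y)=\hat z$. Its derivative along $\mathbf 1$ thus depends only on $\bar y$, and so

$$p^*(y)=p^*(\bar y\mathbf 1)+p^*(y-\bar y\mathbf 1)-p^*(0).$$

Conjugating again gives $f(\theta)=\varphi(\bar\theta)+h(\theta-\bar\theta\mathbf 1)$, with $\varphi$ and $h$ closed, proper and convex. Since $f$ is finite at a constant vector, we may take $h(0)=0$.

For any $f$ of this form, problems (1) and (2) split into a problem for the mean, which does not involve $\lambda$ or $s$, and a problem on $H$. In Steps 2–4 we therefore work on $H$.

**Step 2: sufficiency in part 1.** Let $h$ be layered. Linear functions are layered by (3). The function $\frac12\|\theta\|^2$ is layered too, because $\langle u_\sigma,u_\tau\rangle=\kappa_\sigma$ for $\sigma\le\tau$ gives

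$$\tfrac12\|\theta\|^2=\int_0^{R(\theta)}r\,\kappa_{\sigma(\theta,r)}\,dr.$$

Hence the objective $\Phi(\theta)=\frac12\|\theta\|^2-\langle y,\theta\rangle+h(\theta)$ is layered. Put $\Gamma_\sigma(r)=\Phi(ru_\sigma)$.

Suppose that $x$ minimizes $\Phi$ over $\{R\le t\}$ and has range $t>0$. Let $\sigma$ be its pattern, and let $t'$ be the number $r_2$ in its representation. We show that $S_sx$ minimizes $\Phi$ over $\{R\le s\}$ for $t'\le s\le t$. Starting from $x=\hat z$ and repeating this finitely many times proves sufficiency.

We first claim that, for every $\tau<\sigma$, including $\tau=\emptyset$,

$$\Gamma'_\tau\ge\Gamma'_\sigma\quad\text{almost everywhere on }(t',t).\tag{7}$$

Note that $\Gamma_\sigma(t)<\infty$, because $\Phi(x)<\infty$. The claim is trivial if $\Gamma_\tau=\infty$ on $(0,\infty)$. Otherwise we show that $\Gamma_\tau(t)<\infty$, which is clear for $\tau=\emptyset$.

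For $\tau\ne\emptyset$, take $r_0>0$ with $\Gamma_\tau(r_0)<\infty$. For $0<\varepsilon<1$, the vector $(1-\varepsilon)x+\varepsilon r_0u_\tau$ lies in the domain of $\Phi$, has pattern $\tau$, and has range above $(1-\varepsilon)t$. By (6), $\Gamma_\tau$ is finite on $[0,t)$. For $r<t$, convexity of $\Phi$ at the midpoint of $ru_\tau$ and $ru_\sigma$ gives

$$\Gamma_\tau(r)-\Gamma_\tau(r/2)+\Gamma_\sigma(r/2)\le\tfrac12\Gamma_\tau(r)+\tfrac12\Gamma_\sigma(r).$$

So $\Gamma_\tau(r)$ stays bounded above as $r\uparrow t$, and closedness gives $\Gamma_\tau(t)<\infty$.

For $t'\le\rho\le t$, the vector $x^\rho=x+(t-\rho)(u_\tau-u_\sigma)$ has range at most $t$, and

$$\Phi(x^\rho)=\Phi(x)+\int_\rho^t(\Gamma'_\tau-\Gamma'_\sigma).$$

This finite convex function of $\rho$ is minimal at $\rho=t$. It is therefore nonincreasing, which proves (7).

Now fix $t'<\rho<s<t$, and let $\theta$ be close to $S_sx$ with $R(\theta)\le s$. The cells are closed and finite in number, so $\theta$ and $S_sx$ share a cell. The chain of this cell contains $\sigma$, say in position $k$, and $S_sx$ has coordinates $r_k=s$ and $r_{k+1}=t'$ there. By continuity of the coordinates, $\sigma(\theta,\rho)=\sigma$.

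It follows that $\sigma(\theta,r)\le\sigma$ for $r>\rho$, and that $\theta'=S_\rho\theta+(t-\rho)u_\sigma$ has range $t$. By (7) and the optimality of $x$,

$$\Phi(\theta)\ge\Phi(S_\rho\theta)+\int_\rho^s\Gamma'_\sigma=\Phi(\theta')-\int_s^t\Gamma'_\sigma\ge\Phi(x)-\int_s^t\Gamma'_\sigma=\Phi(S_sx).$$

Thus $S_sx$ is a local, and hence global, minimizer over $\{R\le s\}$. The case $s=t'$ follows by lower semicontinuity as $s\downarrow t'$.

**Step 3: necessity in part 1.** Say that a model on $H$ has property (S) if $S_s\hat z$ solves (2) for all $y\in H$ and $s\ge0$. Assume that $h$ has (S), and fix a pattern $\sigma=(A,B)$.

*Restriction to one pattern.* Let

$$N=\{\theta\in H:R(\theta)=\langle v_\sigma,\theta\rangle\}$$

be the cone of vectors that are maximal on $A$ and minimal on $B$. We show that $h^\sigma=h+\iota_N$ has (S).

First consider $h+\mu R$, with $\mu\ge0$. Its unconstrained solution is $x=S_t\hat z$, where $t=R(x)$ and $\hat z$ is the solution for $h$. For $s<t$, its constrained solution has range exactly $s$. The added term is constant on $\{R=s\}$, so this solution is $S_s\hat z=S_sx$. Thus $h+\mu R$ has (S).

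Adding a linear function only shifts $y$, so $h+\mu(R-\langle v_\sigma,\cdot\rangle)$ also has (S). The added term is nonnegative and vanishes exactly on $N$, which contains $0$. As $\mu\to\infty$, the constrained and unconstrained solutions therefore stay bounded, and their limit points lie in $N$. By lower semicontinuity and uniqueness, they converge to the corresponding solutions for $h^\sigma$. Since $S_s$ is continuous, $h^\sigma$ has (S).

*Comparison of slices.* Let $E$ be the space of $\xi\in H$ that are constant on $A\cup B$. It is orthogonal to $u_\sigma$. Every $\theta\in N$ equals $ru_\sigma+\xi$, with $r=R(\theta)$ and $\xi\in E$. For $r>0$ define

$$D_r=\{\xi\in E:ru_\sigma+\xi\in N\}=rD_1,\qquad h_r(\xi)=h^\sigma(ru_\sigma+\xi).$$

The set $D_r$ is a polytope in $E$ with $0$ in its interior. Also $\operatorname{dom}h_r\subset D_r$ and $h_r(0)=G_\sigma(r)$. We shall prove

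$$h_r(\xi)=h_s(\xi)+\{G_\sigma(r)-G_\sigma(s)\}\qquad(0<s<r,\ \xi\in D_s).\tag{8}$$

Taking $\sigma=\sigma_1$, $r=r_1$ and $s=r_2$ removes the first layer in (3). So (8) gives (6) by induction on $m$, the cases $m\le1$ being trivial.

Let $r^*$ be the supremum of $R$ on $\operatorname{dom}h^\sigma$. If $r>r^*$, both sides of (8) are infinite. If $r=r^*$, the identity follows by (F3) from the identity at $(tr,ts,t\xi)$, as $t\uparrow1$. So assume $r<r^*$. The hyperplane $\langle v_\sigma,\cdot\rangle=r$ then meets the relative interior of $\operatorname{dom}h^\sigma$.

Let $\xi\in D_s$ and $\gamma\in\partial h_r(\xi)\subset E$. Put $\theta=ru_\sigma+\xi$. By (F2), some vector $g=\gamma+cv_\sigma$ lies in $\partial h^\sigma(\theta)$. For the data $y=\theta+g$, the unconstrained solution is $\theta$. By (S), the constrained solution is $S_s\theta=su_\sigma+\xi$.

In particular, this vector is optimal within $su_\sigma+E$. The projection of $y$ onto $E$ is $\xi+\gamma$, so $\gamma\in\partial h_s(\xi)$. Since $\operatorname{dom}h_s\subset D_s$, we obtain

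$$\partial h_r(\xi)+\partial\iota_{D_s}(\xi)\subset\partial h_s(\xi)\qquad(\xi\in D_s).$$

By (F2) and (F1), whenever $\operatorname{int}D_s$ meets $\operatorname{dom}h_r$, there is a real number $c(s)$ with

$$h_r=h_s+c(s)\quad\text{on }D_s.\tag{9}$$

*Identification of the constant.* If $\operatorname{int}D_r$ misses $\operatorname{dom}h_r$, both sides of (8) are infinite. Otherwise choose $q\in(0,1)$ and $\xi_0\in\operatorname{dom}h_r\cap\operatorname{int}D_{qr}$. Then (9) holds for $qr\le s<r$.

By convexity, $(s/r)\xi_0\in\operatorname{dom}h_s$. If (9) holds at $s$, this point also lies in $\operatorname{dom}h_r$. It belongs to $\operatorname{int}D_{qs}$, so (9) holds on $[qs,r)$. By induction, $\operatorname{int}D_s$ meets $\operatorname{dom}h_r$, and (9) holds, for all $s\in(0,r)$.

For a fixed $\xi\in\operatorname{dom}h_r\cap D_\varepsilon$, we have $c(s)=h_r(\xi)-h^\sigma(su_\sigma+\xi)$ on $[\varepsilon,r)$. So $c$ is concave on $(0,r)$, and hence bounded above. Therefore

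$$h_r\big((s/r)\xi_0\big)=h_s\big((s/r)\xi_0\big)+c(s)\le(s/r)\,h_r(\xi_0)+c(s)$$

stays bounded above as $s\downarrow0$. By closedness, $h_r(0)<\infty$. Evaluating (9) at $0$ gives $c(s)=G_\sigma(r)-G_\sigma(s)$, which proves (8).

**Step 4: part 2.** Suppose that $T_\lambda\hat z$ always solves (1). Then $S_s\hat z$ always solves (2), so $h$ is layered. Lemma 2 with large $\lambda$ gives $\partial h(z)\subset K:=\partial h(0)$ for all $z$.

For $g\in\partial h(z)$, the subgradient inequalities at $z$ and at $0$ then give

$$\langle g,z\rangle=h(z)=\max_{g'\in K}\langle g',z\rangle.$$

So $g$ is also a subgradient at $z$ of the support function of $K$. By (F1), $h$ equals this support function. It is thus positively homogeneous, and $h=\widehat F$ with $F(\sigma)=h(v_\sigma)$.

Conversely, let $h=\widehat F$ be convex. By homogeneity, $g\in\partial h(z)$ means that $\langle g,\cdot\rangle\le h$, with equality at $z$. Since $h(z)=\sum_k\beta_kh(v_{\sigma_k})$, equality holds at each $v_{\sigma_k}$, and therefore at each of their nonnegative combinations. By (4), $T_\lambda z$ is such a combination. Lemma 2 now applies.

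**Step 5: part 3.** The conditions in part 1 imply that every solution of (1) is of the form $S_s\hat z$.

For the converse, a free intercept forces all solutions to have mean $\bar y$. A solution that is a thresholded version of $\hat z$ therefore equals $S_s\hat z$, where $s$ is its range. For $0<s<R(\hat z)$, the vector $0$ is strictly feasible in (2), so a Lagrange multiplier exists. The solution of (2) thus solves (1) for some $\lambda$, and it has range $s$. The cases $s=0$ and $s\ge R(\hat z)$ are immediate. □

### 2.2. Regularization path

For all the models in Theorem 3, the path can be computed from $\hat z$ without further reference to $f$. Suppose the current pattern is $\sigma=(A,B)$. As $s$ decreases, the upper threshold falls at rate $\kappa_\sigma/w(A)$ and the lower threshold rises at rate $\kappa_\sigma/w(B)$. In the setting of part 2, $\lambda$ grows at rate $\kappa_\sigma$.

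These rates change only when a threshold meets an entry of $\hat z$. There are at most $n-1$ nonconstant linear pieces, and after sorting $\hat z$ their breakpoints take $O(n)$ operations. In the parameter $\lambda$, this is the path procedure of Luss and Rosset [9]; see She et al. [11] for a recent treatment of the case $f=0$.

## 3. Properties of the thresholding models

We first make the convexity requirements in Theorem 3 explicit, and then turn to other losses.

### 3.1. Thresholding models as Lasso problems

The cells are the cones over a barycentric subdivision of the polytope $\partial R(0)$, which for unit weights is the type $A$ root polytope. The next two results adapt the standard wall-crossing and Batyrev convexity criteria to this subdivision. Ardila et al. [2] use these criteria for Coxeter complexes, and Backman and Castillo [3] study the convex functions on other barycentric subdivisions.

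For real-valued $F$, and distinct $i,j\notin A\cup B$, consider the following inequalities, where $Ai$ stands for $A\cup\{i\}$:

$$w(Ai)F(Ai,B)+w(Aj)F(Aj,B)\ge w(A)F(A,B)+w(Aij)F(Aij,B),\tag{I}$$

$$F(Ai,B)+F(A,Bj)\ge F(A,B)+F(Ai,Bj),\tag{II}$$

$$w(Ai)F(Ai,B)+w(Bi)F(A,Bi)\ge w(\{1,\dots,n\})\,F(A,B).\tag{III}$$

Here $(A,B)$ is a pattern. In (I) we also allow $A=\emptyset$ when $|B|=1$, omitting the term $w(A)F(A,B)$. Condition (I) includes its mirror image, with the two components exchanged. Condition (III) is imposed only when $i$ is the sole index outside $A\cup B$.

**Lemma 4.** *For each pattern $\sigma$, let $G_\sigma$ be convex on $[0,\infty)$, with $G_\sigma(0)=0$ and finite right derivative $G'_\sigma$ everywhere. Put $F_r(\sigma)=G'_\sigma(r)/\kappa_\sigma$. The function $h$ defined by (6) is convex if and only if the following hold:*

- *$G_\tau-G_\sigma$ is convex whenever $\sigma<\tau$;*
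- *$F_r$ satisfies (I) and (II) for all $r>0$;*
- *$F_0$ satisfies (III).*

*In particular, a real-valued $\widehat F$ is convex if and only if $F$ satisfies (I)–(III).*

*Proof.* On the cell of $\sigma_1<\dots<\sigma_{n-1}$, with $\sigma_0=\emptyset$,

$$h=\sum_{k=1}^{n-1}(G_{\sigma_k}-G_{\sigma_{k-1}})(r_k).\tag{10}$$

So $h$ is continuous, and it is convex on every cell exactly when the first condition holds.

Two cells share a wall when their chains differ in one position $k$, say with entries $\sigma'$ and $\sigma''$. For $k=1$, these two patterns are those on the left of (I) with an empty component. For $1<k<n-1$, they are those of (I) or (II). For $k=n-1$, they are those of (III).

Each of (I)–(III) becomes an identity when $F(\sigma)$ is replaced by $v_\sigma$. Write this identity as

$$\alpha'u_{\sigma'}+\alpha''u_{\sigma''}=\alpha_-u_{\sigma_{k-1}}+\alpha_+u_{\sigma_{k+1}},\qquad\alpha',\alpha''>0,$$

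where terms with index $0$ or $n$ are absent. If $k>1$, pairing with $v_{\sigma_{k-1}}$ gives $\alpha'+\alpha''=\alpha_-+\alpha_+$.

Take a point in the relative interior of the wall such that all the $G_\sigma$ are differentiable at its positive coordinates. Put $r=r_k=r_{k+1}$, with $r=0$ if $k=n-1$. Let $g'$ and $g''$ be the gradients there of the two pieces of $h$.

By (10), the derivatives of each piece along the vectors $u_\tau$ in positions $k-1,k,k+1$ of its chain are $c+G'_\tau(r)$. The number $c$ is the same throughout, and is zero if $k=1$. Convexity across the wall at this point means $\langle g''-g',u_{\sigma''}\rangle\ge0$. Using the identity above, $c$ cancels, and this becomes the corresponding inequality for $F_r$.

Right continuity extends (I) and (II) to all $r>0$, which proves necessity. For sufficiency, almost every line meets the cell boundaries only at points of this kind. So $h$ is convex along almost every line, and by continuity along every line. □

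Define

$$F^\circ(A,B)=M-w(A\cup B)^2.$$

For large $M$, this function is positive and satisfies (I)–(III) strictly. For (I), this is the strict concavity of $x\mapsto x\{M-(x+w(B))^2\}$ on $[0,\infty)$. In (II), the difference of the two sides is $2w_iw_j$. In (III), it is $w_iM$ plus a term not depending on $M$.

The next theorem allows infinite values, and hence constraints.

**Theorem 5.** *For $F$ with values in $(-\infty,\infty]$, the following are equivalent:*

1. *$\widehat F$ is convex.*
2. *$\widehat F(v_\sigma+v_\tau)\le F(\sigma)+F(\tau)$ for all patterns $\sigma,\tau$.*
3. *With the convention $0\cdot\infty=0$,*
$$\widehat F(\theta)=\min\Big\{\sum_\sigma\beta_\sigma F(\sigma):\beta\ge0,\ \theta=\bar\theta\mathbf 1+\sum_\sigma\beta_\sigma v_\sigma\Big\}.$$

*In that case, problem (1) with $f=\widehat F$ has the same fitted values as the nonnegative Lasso*

$$\min_{\alpha,\ \beta\ge0}\ \tfrac12\Big\|y-\alpha\mathbf 1-\sum_\sigma\beta_\sigma v_\sigma\Big\|^2+\sum_\sigma\beta_\sigma\{F(\sigma)+\lambda/\kappa_\sigma\}.$$

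*Proof.* The implications $3\Rightarrow1\Rightarrow2$ follow from subadditivity and homogeneity.

By Lemma 4, $\widehat{F^\circ}$ is convex, so it is the maximum of its linear pieces. Its gradients differ on adjacent cells. Each piece equals $\widehat{F^\circ}$ only on its own cell, since a larger convex set of equality would contain an open part of an adjacent cell. Incomparable patterns do not lie in a common chain, so

$$\widehat{F^\circ}(v_\sigma+v_\tau)<F^\circ(\sigma)+F^\circ(\tau)\qquad\text{for incomparable }\sigma,\tau.$$

Assume 2, and take any feasible $\beta^0$ of finite $F$-cost in 3. Among the feasible $\beta$ of no larger $F$-cost, choose one that minimizes $\sum_\sigma\beta_\sigma F^\circ(\sigma)$. It exists because $F^\circ>0$.

Suppose two incomparable patterns had positive coefficients. Replace a small multiple of $v_\sigma+v_\tau$ by its representation (3). This does not raise the $F$-cost and strictly lowers the $F^\circ$-cost, a contradiction. So $\beta$ is supported on a chain, and its $F$-cost is $\widehat F(\theta)$. This proves 3.

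Finally, $R$ is the extension of the function $\sigma\mapsto1/\kappa_\sigma$. Applying 3 to $F+\lambda/\kappa$ gives the Lasso form. □

#### 3.1.1. Implications for penalties and constraints

**Corollary 6.**

1. *The real-valued models with a free intercept and $f(0)=0$, for which $T_\lambda\hat z$ always solves (1), form a polyhedral cone of dimension $3^n-2^{n+1}+1$.*
2. *For a nonempty closed convex set $C$ and $f=\iota_C$, the vector $T_\lambda\hat z$ always solves (1) if and only if*
$$C=\{\theta:\bar\theta\in J,\ \text{all layers of }\theta-\bar\theta\mathbf 1\text{ lie in }\mathcal F\}.$$
*Here $J$ is a closed interval, and $\mathcal F$ is a family of patterns that contains the layers of $v_\sigma+v_\tau$ whenever it contains $\sigma$ and $\tau$.*

*Proof.* By Theorem 3 and Lemma 4, the models in part 1 correspond linearly and bijectively to the solutions $F$ of (I)–(III). There are $3^n-2^{n+1}+1$ patterns, and $F^\circ$ is an interior solution. Part 2 follows from Theorems 3 and 5 with $\varphi$ and $F$ taking values in $\{0,\infty\}$. □

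By comparison, a Lovász extension with a free intercept is determined by its values at the $2^n-2$ nonconstant indicator vectors.

The class for the constrained problem is infinite-dimensional. Take

$$G_\sigma(r)=\kappa_\sigma\{F^\circ(\sigma)r+r^2/2\}+\eta_\sigma(r),$$

where the $\eta_\sigma$ are any $C^2$ functions with $\eta_\sigma(0)=0$ and sufficiently small first and second derivatives, uniformly in $r$. Lemma 4 applies, because $\kappa_\sigma$ is strictly increasing in $\sigma$ and constants satisfy (I) and (II) with equality. So there is one free function for every pattern.

### 3.2. Generalization to other loss functions

In problem (5), the choice $\psi(t)=\log(1+e^t)$ gives logistic regression, and $\psi(t)=e^t$ gives Poisson regression. Luss and Rosset [9] showed that isotonic cones satisfy the thresholding formula for such losses. The next theorem, proved in the Appendix, shows that a single non-quadratic $\psi$ already excludes every other conic shape constraint with a free intercept.

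**Theorem 7.** *Let $\psi\in C^2(\mathbb R)$, with $\psi''$ positive and not constant.*

1. *Let $f$ be a model with a free intercept and $f(0)=0$. The thresholding formula holds for $(f,\psi)$ if and only if $f$ is a Lovász extension, that is,*
$$f(\theta)=\int_{-\infty}^\infty f\big(\mathbf 1_{\{i:\theta_i>t\}}\big)\,dt\qquad\text{for all }\theta.\tag{11}$$
2. *Let $f=\iota_C$, where $C$ is a closed convex cone containing all constant vectors. The solution of (5) is some thresholded version of the non-regularized solution, for all $y\in\psi'(\mathbb R)^n$ and all $\lambda\ge0$, if and only if*
$$C=\{\theta:\theta_i\le\theta_j\text{ whenever }i\preceq j\}$$
*for a preorder $\preceq$.*

The free intercept cannot be dropped. For logistic loss with unit weights, the line $\{(t,0,-t):t\in\mathbb R\}$ is invariant under $T^\psi_\lambda$. By Lemma 2 it satisfies the thresholding formula.

## 4. Examples

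### 4.1. Comparing with the average

Let $\ell$ be linear, with $\ell(\mathbf 1)=0$ and $\ell(v_\sigma)\ell(v_\tau)\ge0$ whenever $\sigma\le\tau$. Then $\ell$ has one weak sign on each cell. So $c\,\ell_+$ is a convex function of the form $\widehat F$, for every $c\in[0,\infty]$.

The functionals $\theta_i-\theta_j$ and $\pm(\theta_i-\bar\theta)$ have this property, because an index stays on the same side as the pattern grows. By Theorem 3, $T_\lambda\hat z$ therefore solves (1) for

$$f(\theta)=\sum_{i,j}c_{ij}(\theta_i-\theta_j)_++\sum_ic_i(\theta_i-\bar\theta)_++\sum_ic_i'(\bar\theta-\theta_i)_+,$$

with arbitrary coefficients in $[0,\infty]$. The first sum gives isotonic regression and graph total variation. The other two add weighted Lasso penalties on the centered effects, and constraints that chosen observations be above or below average.

These constraints are not order constraints. With three unit weights, the half-space $\theta_1\ge\bar\theta$ contains $(2,3,0)$, but not the indicator $(0,1,0)$ of one of its upper level sets. Thresholding is exact for this half-space under squared error. By Theorem 7, it fails under logistic and Poisson loss, however the thresholds are chosen.

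### 4.2. Comparing with Lipschitz constraints

It is not enough for a constraint set to be preserved by thresholding. With three unit weights, $C=\{\theta:\theta_1-\theta_2\le1\}$ is preserved by every thresholding and has a free intercept. It contains $(1,0,3)$, which has range $3$ and pattern $\sigma=(\{3\},\{2\})$. It does not contain $3u_\sigma=(0,-\frac32,\frac32)$.

So $\iota_C$ is not layered. By part 3 of Theorem 3, some range-penalized fit is not a thresholded version of $\hat z$.

## 5. Discussion and conclusion

We have determined the convex models for which the formulas of Luss and Rosset and of Chen et al. are valid. Under squared error, the two thresholds move in a fixed ratio as long as the pattern is unchanged. A model may then couple the upper and lower sets, which is why the dimension grows like $3^n$ rather than $2^n$. For non-quadratic $\psi$ the ratio varies with the thresholds, and with a free intercept only Lovász extensions satisfy the formula.

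Convexity is assumed throughout. Parts 1 and 2 of Theorem 3 need nothing else, while part 3 and Theorem 7 assume a free intercept. We have not classified the models without a free intercept for which the solution is a thresholded fit with unrestricted thresholds. For non-quadratic losses, we have settled the case of unrestricted thresholds only for cones.

## Appendix

### Proof of Theorem 7

**Sufficiency.** Suppose (11) holds. Then $f$ is positively homogeneous. Write $z=c\mathbf 1+\sum_jt_j\mathbf 1_{U_j}$, with $t_j>0$ and $U_j$ the nested upper level sets of $z$. As in Step 4 of Theorem 3, every $g\in\partial f(z)$ is a subgradient at each vector $c'\mathbf 1+\sum_jt_j'\mathbf 1_{U_j}$ with $t'_j\ge0$. Every thresholded version of $z$ has this form, so Lemma 2 applies. The function $\iota_C$ of an isotonic cone satisfies (11), so this covers part 2 as well.

For necessity we treat both parts together.

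**Step 1: reduction to squared error.** We show that $f=\widehat F$ for some $F$.

In part 1, Lemma 2 with large $\lambda$ and the free intercept give $\partial f(z)\subset\partial f(0)$. As in Step 4 of Theorem 3, $f$ is positively homogeneous. Hence, for $\varepsilon>0$,

$$\partial f(z)=\partial f(\varepsilon z)\subset\partial f(x_\varepsilon),\qquad x_\varepsilon=\varepsilon^{-1}T^\psi_{\varepsilon\psi''(0)\lambda}(\varepsilon z).$$

Let $\chi_\varepsilon(t)=\{\psi'(\varepsilon t)-\psi'(0)\}/(\varepsilon\psi''(0))$. Then $\chi_\varepsilon(x_\varepsilon)=T_\lambda\chi_\varepsilon(z)$. As $\varepsilon\downarrow0$, $\chi_\varepsilon$ tends to the identity locally uniformly, and the entries of $x_\varepsilon$ stay in $[\min z,\max z]$. So $x_\varepsilon\to T_\lambda z$. The graph of $\partial f$ is closed, so $\partial f(z)\subset\partial f(T_\lambda z)$. Lemma 2 and Theorem 3 give $f=\widehat F$.

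In part 2, fix any $y\in\mathbb R^n$ and $\lambda\ge0$. For small $\varepsilon$, apply the hypothesis to the data $\psi'(0)\mathbf 1+\varepsilon\psi''(0)y$ and the parameter $\varepsilon\psi''(0)\lambda$. Substitute $\varepsilon\theta$ for $\theta$, which preserves $C$. After subtracting a constant and dividing by $\varepsilon^2\psi''(0)$, the objective on $C$ converges locally uniformly to

$$\tfrac12\|\theta\|^2-\langle y,\theta\rangle+\lambda R(\theta).$$

By convexity, the rescaled solutions at $\lambda$ and at $0$ converge to those of (1). The thresholds can be taken to be the minimum and maximum of the regularized solution, so they converge too. By part 3 of Theorem 3, $\iota_C$ is layered on $H$. It is positively homogeneous, so $\iota_C=\widehat F$.

In both cases, $f$ is now known to be polyhedral.

**Step 2: a direction in which $f$ is affine.** Fix $\sigma=(A,B)$ with $F(\sigma)<\infty$. Choose $a<b$ with $\psi''(a)\ne\psi''(b)$. Let $z=c\mathbf 1+pv_\sigma$, with $p>0$, have minimum $a$ and maximum $b$.

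We claim that there are arbitrarily small vectors $d=\delta_a\mathbf 1_B-\delta_b\mathbf 1_A$, with $\delta_a,\delta_b>0$, such that $\langle g,d\rangle$ is the same for all $g\in\partial f(z)$, and

$$w(B)\{\psi'(a+\delta_a)-\psi'(a)\}=w(A)\{\psi'(b)-\psi'(b-\delta_b)\}.\tag{12}$$

In part 1, take $d=T^\psi_\lambda z-z$ with small $\lambda>0$. Equation (12) holds by definition. By Lemma 2, each $g\in\partial f(z)$ is also a subgradient at $z+d$. So $\langle g,d\rangle=f(z+d)-f(z)$.

In part 2, choose $g_0$ in the relative interior of the normal cone $\partial f(z)$, small enough that $y=\psi'(z)+g_0$ lies in $\psi'(\mathbb R)^n$. The solution $x_\lambda$ of (5) tends to $z$ as $\lambda\downarrow0$. Put $d=x_\lambda-z$. Optimality gives

$$g_\lambda:=y-\psi'(x_\lambda)-\lambda\pi_\lambda\in\partial f(x_\lambda)\qquad\text{for some }\pi_\lambda\in\partial R(x_\lambda),$$

and $g_\lambda\to g_0$.

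Since $C$ is polyhedral, $\partial f(x_\lambda)\subset\partial f(z)$ for small $\lambda$. Thus $g_\lambda$ lies in the relative interior of $\partial f(z)$. The functional $\langle\cdot,d\rangle$ is nonpositive on $\partial f(z)$. It vanishes at $g_\lambda$, which is normal to $C$ at both $z$ and $x_\lambda$. So it vanishes on all of $\partial f(z)$.

Also $d\ne0$. Otherwise $\lambda\pi_\lambda=g_0-g_\lambda$, and pairing with $z$ would give $\lambda R(z)=0$. By hypothesis $x_\lambda$ is a thresholded version of $z$, so for small $\lambda$ the vector $d$ has the stated form with $\delta_a,\delta_b\ge0$. Finally, $g_0$, $g_\lambda$ and $\pi_\lambda$ are orthogonal to $\mathbf 1$. This gives (12), and (12) makes both increments positive. The claim is proved.

For a polyhedral function, the directional derivative at $z$ is the support function of $\partial f(z)$, and it gives the exact increment for small steps. Hence

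$$f(z+td)+f(z-td)=2f(z)\qquad\text{for small }t>0.\tag{13}$$

**Step 3: the two sets decouple.** Put $e=\mathbf 1_A/w(A)$ and $e'=-\mathbf 1_B/w(B)$, so that $v_\sigma=e+e'$. Then

$$z\pm td=c\mathbf 1+\{p\mp t\delta_bw(A)\}e+\{p\mp t\delta_aw(B)\}e'.$$

Up to constants, $e$ and $e'$ are positive multiples of $v_{(A,A^c)}$ and $v_{(B^c,B)}$. Both of these patterns are at least $\sigma$. So the definition of $\widehat F$ gives, for small $t$,

$$f(z+td)+f(z-td)=2f(z)+t\,|\delta_bw(A)-\delta_aw(B)|\,\{f(e)+f(e')-F(\sigma)\}.$$

By (12), the ratio $\delta_aw(B)/(\delta_bw(A))$ tends to $\psi''(b)/\psi''(a)\ne1$ as $d\to0$. Comparison with (13) therefore yields

$$F(A,B)=\frac{f(\mathbf 1_A)}{w(A)}+\frac{f(\mathbf 1_{B^c})}{w(B)}.\tag{14}$$

If $F(\sigma)=\infty$, the same identity holds by subadditivity of $f$.

Now let $\theta-\bar\theta\mathbf 1=\sum_k\beta_kv_{(A_k,B_k)}$ be the representation by layers. Up to a constant vector,

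$$\theta=\sum_k\beta_k\Big\{\frac{\mathbf 1_{A_k}}{w(A_k)}+\frac{\mathbf 1_{B_k^c}}{w(B_k)}\Big\},\qquad A_1\subset\dots\subset A_m\subset B_m^c\subset\dots\subset B_1^c.$$

The sets are nested, so this is the decomposition of $\theta$ into upper level sets. Substituting (14) into $f(\theta)=\sum_k\beta_kF(A_k,B_k)$ gives (11).

In part 2, (11) says that $\theta\in C$ exactly when all its upper level sets lie in $\mathcal U=\{U:\mathbf 1_U\in C\}$. The family $\mathcal U$ contains the empty set and the full set. It is closed under unions and intersections, since these are level sets of $\mathbf 1_U+\mathbf 1_{U'}$.

Put $i\preceq j$ if every member of $\mathcal U$ containing $i$ also contains $j$. Each set $\{j:i\preceq j\}$ is an intersection of members of $\mathcal U$, and each upper set of $\preceq$ is a union of such sets. Hence $\mathcal U$ is the family of upper sets of $\preceq$, and $C$ is its isotonic cone. □
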